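\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill\vrule height7pt width5pt depth0pt}
\newcommand{\what}{\widehat}
\newcommand{\F}{\mathcal F}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\noindent{\sc #1:}}
\title{\sc Exact Inference Without Nuisance Parameters Under Joint Progressive Type-II Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mondal and Kundu derived the exact distributions of the maximum likelihood estimators of two exponential means under a joint progressive censoring scheme. These distributions involve both means, so a confidence interval for one mean needs an estimate of the other, and it loses its exactness. In this paper we remove the nuisance parameters. For any number of populations and any sample sizes, under the scheme of Mondal and Kundu and also under that of Rasouli and Balakrishnan, we transform the estimators into independent uniform random variables, each involving one mean only. The transformation uses an auxiliary randomization whose probabilities are expected determinants. It yields explicit non-randomized simultaneous intervals with guaranteed coverage. For the two sample scheme of Mondal and Kundu we then show that a non-randomized, scale equivariant, exact interval based on the sufficient statistic exists if and only if the sample sizes are different. In that case we construct one whose end points lie between two neighbouring chi-square limits. A data set is used for illustration.
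\end{abstract}

\section{\sc Introduction}

A life test is seldom continued until all the units have failed. Under progressive type-II censoring it stops at the $k$-th failure, and some surviving units are withdrawn at each of the earlier failures. The monograph of Balakrishnan and Cramer \cite{BC} describes the one sample theory. When several products are compared, it is economical to test them together and to let the failures of all the samples govern the censoring. The number of failures from each sample is then random, and the samples are no longer independent.

Exact inference for two exponential populations was developed by Balakrishnan and Rasouli \cite{BR} under joint type-II censoring, and by Rasouli and Balakrishnan \cite{RB} under joint progressive censoring (JPC). Balakrishnan and Su \cite{BS} and Balakrishnan, Su and Liu \cite{BSL} treated several populations. Mondal and Kundu \cite{MK} proposed a new joint progressive censoring (NJPC) scheme, in which all the numbers at risk are fixed in advance. Their main result gives the joint moment generating function and the marginal densities of the maximum likelihood estimators (MLEs), conditionally on their existence. They later considered several exponential populations \cite{MK19}, and two Weibull populations with equal sample sizes \cite{MK18}. For a given shape, the exact confidence region in \cite{MK18} restricts only the sum of the two scale parameters.

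In all these exponential models the distribution of each MLE depends on all the means. The interval for $\theta_1$ in \cite{MK} would be exact if $\theta_2$ were known, and in practice $\theta_2$ is replaced by its MLE. This changes the coverage probability, and the equation for the upper limit may have no solution. We are not aware of earlier intervals for the individual means that have exact coverage and also the length of the usual large sample intervals.

In this paper we prove two main results. Theorem 1 gives the joint distribution of the MLEs in a form free of all the parameters. It holds for any number of populations, under both NJPC and JPC, and without conditioning. When the samples have equal numbers at risk, the experiment is a competing risks experiment with a single time scale. The difficulty lies in unequal numbers at risk, where each sample has its own total time on test and each failure changes the rates at which these times accumulate. We handle this through a determinant identity and a positivity lemma. Theorem 3 returns to the two sample NJPC scheme. If the sample sizes differ, it gives exact confidence limits that use neither randomization nor an estimate of the other mean. If they are equal, it shows that no such limits can be monotone functions of the sufficient statistic.

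Several tools are borrowed. The chi-square limits for a Poisson mean are due to Garwood \cite{Ga}, and their randomized version to Stevens \cite{St}. Fairbanks, Madsen and Dykstra \cite{FMD} studied chi-square limits for hybrid life tests. Constructing similar tests from differential identities goes back to Wijsman \cite{Wi}. Our use of projections on an exterior algebra is modelled on the theory of determinantal measures, see Lyons \cite{Ly}. B-splines were used for censored exponential data by Cramer and Balakrishnan \cite{CB}.

Section 2 describes the two schemes. The exact distributions are obtained in Section 3 and the confidence intervals in Section 4. Section 5 contains a data analysis and Section 6 lists some open problems. The longer proofs are collected in the Appendix.

\section{\sc Model Description and Model Assumption}

For $h=1,\ldots,H$, we put $N_h\ge1$ units of Pop-$h$ on test. All the lifetimes are independent, and those of Pop-$h$ are exponential with mean $\theta_h=1/\lambda_h$. Failures are observed at $0=W_0<W_1<\cdots<W_k$, and $Z_j=h$ if the $j$-th failure comes from Pop-$h$.

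\head{Scheme I} Integers $n_{h1}=N_h>n_{h2}>\cdots>n_{hk}\ge1$ are fixed in advance. At $W_j$, $j<k$, randomly chosen survivors are withdrawn so that $n_{h,j+1}$ units of Pop-$h$ remain, for each $h$. The test stops at $W_k$. Here we put $T_j=W_j-W_{j-1}$. The NJPC scheme is the case
$$
n_{hj}=N_h-\sum_{i<j}(R_i+1).
$$

\head{Scheme II (JPC)} Integers $R_j\ge0$ with $\sum_{j=1}^k(R_j+1)=\sum_hN_h$ are fixed in advance. At $W_j$, $R_j$ units chosen at random from the pooled survivors are withdrawn. Here $n_{hj}$ denotes the observed number of units of Pop-$h$ that leave the test at $W_j$, including the failed unit if $Z_j=h$, and we put $T_j=W_j$. Joint type-II censoring is the case $R_1=\cdots=R_{k-1}=0$.

With this notation, the array $\mathbf n=(n_{hj})$, the times $\mathbf T$ and the labels $\mathbf Z$ have under both schemes the joint density
\begin{equation}\label{dens}
\nu(\mathbf n)\prod_{j=1}^k n_{z_jj}\,\lambda_{z_j}\exp\Big(-t_j\sum_{h=1}^H n_{hj}\lambda_h\Big),\qquad \mathbf t\in\mathcal T .
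\end{equation}
Under Scheme I, $\nu$ is the unit mass at the given array and $\mathcal T=(0,\infty)^k$; this follows from the lack of memory property.

Under Scheme II, $\mathcal T=\{0<t_1<\cdots<t_k\}$. Divide the units into ordered blocks $C_1,\ldots,C_k$ of sizes $R_j+1$, take $u_j\in C_j$, and write $\lambda(u)$ for the failure rate of unit $u$. The event that, for every $j$, $u_j$ fails at $t_j$ and the rest of $C_j$ is then withdrawn has density
$$
\text{const}\cdot\prod_j\lambda(u_j)\exp\Big(-t_j\sum_{u\in C_j}\lambda(u)\Big),
$$
where the constant depends only on $R_1,\ldots,R_k$ (compare \cite{FBC}). Summation gives \eqref{dens}, with $\nu$ proportional to the distribution of the block compositions in a uniformly random division. In particular, under that distribution the columns $\mathbf n_j$ of $\mathbf n$ satisfy
\begin{equation}\label{split}
E\big(\mathbf n_j\mid \mathbf n_j+\mathbf n_{j+1},\ \mathbf n_i\ (i\ne j,j+1)\big)=\frac{R_j+1}{R_j+R_{j+1}+2}\,(\mathbf n_j+\mathbf n_{j+1}).
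\end{equation}

\section{\sc Maximum Likelihood Estimators and Their Exact Distributions}

\subsection{\sc Maximum Likelihood Estimators}

The number of failures and the total time on test of Pop-$h$ are
$$
M_h=\#\{j:Z_j=h\},\qquad A_h=\sum_{j=1}^kn_{hj}T_j .
$$
By \eqref{dens} the likelihood is proportional to $\prod_h\lambda_h^{M_h}e^{-\lambda_hA_h}$. Hence $(M_h,A_h)_{h\le H}$ is sufficient, and $\what\theta_h=A_h/M_h$ when $M_h\ge1$.

For $r=0,1,\ldots$ and $x>0$ put
$$
\pi_r(x)=e^{-x}\frac{x^r}{r!},\qquad G_r(x)=\sum_{i\ge r}\pi_i(x).
$$
Thus $G_0=1$, and for $r\ge1$, $G_r$ is the gamma distribution function with shape $r$. Its $u$-quantile $q_r(u)$ is half the $u$-quantile of $\chi^2_{2r}$. We put $q_0(u)=0$ and $1/0=\infty$.

\subsection{\sc Joint Distribution}

Define the $H\times H$ stochastic matrix $\mathbf B$ by
$$
B_{hl}=\frac1{A_h}\sum_{j:\,Z_j=l}n_{hj}T_j .
$$
For $J\subseteq\{1,\ldots,H\}$, let $\mathbf B^J$ be the matrix whose $h$-th row is that of $\mathbf B$ if $h\in J$, and that of $\mathbf I-\mathbf B$ otherwise. Let $\F$ be the $\sigma$-field generated by $\mathbf n$, $\mathbf T$ and $M_1,\ldots,M_H$. Given $\F$, the vector $\mathbf Z$ ranges over the label vectors with counts $M_1,\ldots,M_H$, with probabilities proportional to $\prod_jn_{z_jj}$. These do not involve the parameters, so
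$$
\rho(J)=E(\det\mathbf B^J\mid\F)
$$
is a statistic. The determinant itself may be negative, but its conditional mean is not.

\head{Lemma 1} The numbers $\rho(J)$ are non-negative and add up to one. Moreover, $\rho(J)=0$ if $M_h=0$ for some $h\in J$.

\head{Proof} It is given in the Appendix.\qed

For $H=2$ we have $\rho(\emptyset)=0$, $\rho(\{1\})=E(B_{21}\mid\F)$ and $\rho(\{2\})=E(B_{12}\mid\F)$.

Given the data, draw a set $\mathcal J$ with probabilities $\rho(J)$. Put $\varepsilon_h=0$ for $h\in\mathcal J$, and for $h\notin\mathcal J$ draw the $\varepsilon_h$ independently and uniformly from $(0,1)$. Define
\begin{equation}\label{pivot}
U_h(\theta)=(1-\varepsilon_h)\,G_{M_h}(A_h/\theta)+\varepsilon_h\,G_{M_h+1}(A_h/\theta),\qquad\theta>0 .
\end{equation}
By Lemma 1, $\varepsilon_h>0$ whenever $M_h=0$. So, almost surely, $U_h$ is a continuous and strictly decreasing function with values in $(0,1)$. It involves no unknown parameter other than its argument.

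\head{Theorem 1} Under Scheme I and under Scheme II, for every $H$, every design and all $\theta_1,\ldots,\theta_H$, the random variables
$$
U_1(\theta_1),\ \ldots,\ U_H(\theta_H)
$$
are independent and uniformly distributed on $(0,1)$.

The theorem is deduced from the following identity.

\head{Lemma 2} Let $S$ be a non-empty subset of $\{1,\ldots,H\}$. For $h\in S$ and $r=-1,0,\ldots,k$, let $g_h(r,\cdot)$ be continuously differentiable with compact support in $(0,\infty)$. With $X_h=A_h/\theta_h$, put
\begin{align*}
a_h&=M_h\,g_h(M_h-1,X_h)+X_h\{g_h'(M_h-1,X_h)-g_h(M_h-1,X_h)\},\\
b_h&=M_h\,g_h(M_h-1,X_h)-X_h\,g_h(M_h,X_h).
\end{align*}
Then, under both schemes,
\begin{equation}\label{ident}
E\det\big(a_hB_{hl}+b_h(\delta_{hl}-B_{hl})\big)_{h,l\in S}=0 .
\end{equation}

\head{Proof} The proofs of Lemma 2 and Theorem 1 are given in the Appendix.\qed

\head{Remark 1} Write $U_h=U_h(\theta_h)$. Since $G_{M_h+1}(X_h)\le U_h\le G_{M_h}(X_h)$, we have
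$$
q_{M_h}(U_h)\le \frac{M_h\what\theta_h}{\theta_h}\le q_{M_h+1}(U_h)
$$
for every $h$ with $M_h\ge1$. For separate type-II censored samples, the left inequality holds as an equality with independent uniform $U_h$. Thus the whole effect of joint censoring, including the dependence between the samples, is confined to two degrees of freedom in each coordinate.

\subsection{\sc Joint Density for Two Samples}

Consider the NJPC scheme with $H=2$, $N_1=m\ne n=N_2$ and $k\ge2$, and write $M=M_1$. The ratios $\mu_j=n_{1j}/n_{2j}$ are then distinct. Let $(\Delta_1,\ldots,\Delta_k)$ be uniform on the unit simplex. By Curry and Schoenberg \cite{CS}, the density of $\sum_j\mu_j\Delta_j$ is the B-spline
$$
f(y)=(k-1)\sum_{j=1}^k\frac{(\mu_j-y)_+^{k-2}}{\prod_{i\ne j}(\mu_j-\mu_i)},\qquad \min_j\mu_j<y<\max_j\mu_j,
$$
which is positive on this interval and is zero outside it. Let $\mathcal E_r(\mu)$ be the $r$-th elementary symmetric polynomial of $\mu_1,\ldots,\mu_k$. The next result inverts the joint moment generating function in Theorem 1 of \cite{MK}.

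\head{Theorem 2} The joint density of $(M,A_1,A_2)$ is
$$
\ell_r(x_1,x_2)=\frac{\mathcal E_r(\mu)}{(k-1)!}\,\lambda_1^r\lambda_2^{k-r}\,x_2^{k-2}f(x_1/x_2)\,e^{-\lambda_1x_1-\lambda_2x_2},\qquad r=0,\ldots,k,\quad x_1,x_2>0 .
$$
Hence, given $1\le M\le k-1$, the MLEs have the joint density
$$
\frac{\sum_{r=1}^{k-1}r(k-r)\,\ell_r\big(rt_1,(k-r)t_2\big)}{P(1\le M\le k-1)} .
$$

\head{Proof} Put $\Delta_j=n_{2j}T_j/A_2$, so that $Y=A_1/A_2=\sum_j\mu_j\Delta_j$. Sum \eqref{dens} over the labels with $M=r$ and change variables. The density of $(M,A_2,\Delta)$, with respect to Lebesgue measure in $A_2=a$ and the uniform distribution in $\Delta$, is
\begin{equation}\label{polar}
\frac{\mathcal E_r(\mu)}{(k-1)!}\,\lambda_1^r\lambda_2^{k-r}\,a^{k-1}\exp\Big\{-a\Big(\lambda_1\sum_j\mu_j\Delta_j+\lambda_2\Big)\Big\}.
\end{equation}
It depends on $\Delta$ only through $Y$, and both assertions follow by a further change of variables.\qed

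\section{\sc Construction of Confidence Intervals}

\subsection{\sc Simultaneous Confidence Intervals}

\head{Corollary 1} Under either scheme, let $0<\alpha_h<1$ for each $h$.

\noindent(i) The randomized intervals $\{\theta:\alpha_h/2\le U_h(\theta)\le1-\alpha_h/2\}$ cover the respective means independently of one another, with probabilities exactly $1-\alpha_h$.

\noindent(ii) The non-randomized statements
\begin{equation}\label{box}
\frac{A_h}{q_{M_h+1}(1-\alpha_h/2)}\le\theta_h\le\frac{A_h}{q_{M_h}(\alpha_h/2)},\qquad h\in S,
\end{equation}
hold simultaneously with probability at least $\prod_{h\in S}(1-\alpha_h)$, for every set $S$ of populations.

\head{Proof} Part (i) restates Theorem 1. By \eqref{pivot}, each interval in (i) is contained in the corresponding interval \eqref{box}.\qed

\subsection{\sc Exact Non-Randomized Confidence Intervals}

We return to the two sample NJPC scheme and consider $\theta_1$; the treatment of $\theta_2$ is symmetric. Suppose first that $m\ne n$. Let $f_j$ be the density of $\sum_i\mu_i\Delta_i$ when the uniform distribution of $\Delta$ is weighted by $k\Delta_j$. This is the B-spline in which the knot $\mu_j$ is repeated. Let $\mu^{(j)}$ be $\mu$ with $\mu_j$ deleted, so that $\mathcal E_k(\mu^{(j)})=0$. For $0<u<1$ define
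$$
c_r(y)=\sum_{j=1}^k\frac{\mathcal E_r(\mu^{(j)})}{\mathcal E_r(\mu)}\,\frac{\mu_jf_j(y)}{k\,y\,f(y)},
\qquad
\phi_{r,u}(x,y)=\begin{cases}1,&x\le q_r(u),\\[2pt]
c_r(y)\dfrac{u-G_{r+1}(x)}{\pi_r(x)},&q_r(u)<x<q_{r+1}(u),\\[6pt]
0,&x\ge q_{r+1}(u).\end{cases}
$$
With $Y=A_1/A_2$, put
\begin{equation}\label{D}
D_u(\lambda)=\int f(y)\,e^{\lambda A_2(Y-y)}\big\{\mathbf 1(y\le Y)-\phi_{M,u}(\lambda A_2y,\,y)\big\}\,dy ,\qquad\lambda>0 .
\end{equation}
We shall see that $D_u$ has at most one zero, and exactly one if $M\ge1$. Let $L(u)$ be the reciprocal of this zero, and let $L(u)=\infty$ if there is none.

\head{Theorem 3} Consider the NJPC scheme with two samples and $k\ge2$, and let $0<\alpha<1$.

\noindent(i) Suppose $m\ne n$. Then $L(u)$ is a scale equivariant function of $(M,A_1,A_2)$, it is non-increasing in $u$, and
\begin{equation}\label{sand}
\frac{A_1}{q_{M+1}(u)}\le L(u)\le\frac{A_1}{q_M(u)} .
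\end{equation}
For all $\theta_1$ and $\theta_2$,
$$
P(L(u)\le\theta_1)=P(L(u)<\theta_1)=u .
$$
In particular, $[L(1-\alpha/2),\,L(\alpha/2)]$ covers $\theta_1$ with probability exactly $1-\alpha$, and it is bounded whenever $\what\theta_1$ exists.

\noindent(ii) Suppose $m=n$, so that $A_1=A_2=A$. Consider any interval whose end points take values in $[0,\infty]$ and are, for each value of $M$, non-decreasing functions of $A$. This includes every scale equivariant interval based on $(M,A)$. There is no $\theta_1$ at which its coverage probability equals $1-\alpha$ for all $\theta_2$. The same holds for the coverage probability conditional on $1\le M\le k-1$.

\head{Proof} It is given in the Appendix.\qed

\head{Remark 2} The limit $L(u)$ can be found by bisection between the bounds \eqref{sand}. Let $z_u$ be the standard normal $u$-quantile. Since $q_r(u)=r+z_u\sqrt r+O(1)$, we get
$$
L(u)=\what\theta_1\{1-z_uM^{-1/2}+O(M^{-1})\},
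$$
with a constant depending only on $u$. To first order this is the Wald limit that one would use if $\theta_2$ were known. For $m\ne n$, the textbook method of pivoting the conditional distribution of $Y$ given $(M,A_2)$, see \cite{LR}, also gives exact tests. But it makes no use of the value of $M$, and its equation has no positive solution when $\int_{y\le Y}f(y)\,dy\ge u$, however many failures are observed. The point of part (i) is that exactness holds together with \eqref{sand}.

\head{Remark 3} The intervals of \cite{MK} are scale equivariant, so by part (ii) they are not exact when $m=n$. For example, take $k=2$ and $\alpha=0.1$. Given $M=1$, both MLEs equal $A$, and the limits in \cite{MK} solve $G_2(1+A/\theta)=0.95$ and $G_2(1+A/\theta)=0.05$. The second equation never has a solution, since $G_2(1)>0.26$. With an infinite upper limit the conditional coverage is $G_2(\{q_2(0.95)-1\}/p)$, where $p=\theta_2/(\theta_1+\theta_2)$. It ranges from about $0.888$ to $1$.

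\head{Remark 4} Our coverage statements are unconditional, and this is necessary for bounded intervals. Fix $\theta_2$ and let $\theta_1\to\infty$. By \eqref{dens}, the distribution of the data given $1\le M\le k-1$ converges in total variation to a proper limit. So any upper limit that is always finite on this event has conditional coverage tending to zero. The one sample form of this difficulty is discussed in \cite{BCI}. When $M=0$, the limits in Theorem 3(i) may be infinite and the interval may be empty, whereas \eqref{box} always gives a finite lower limit.

\section{\sc Data Analysis}

We use the first censored sample that Mondal and Kundu \cite{MK} formed from the air conditioning data of Proschan \cite{Pr}. It has $m=24$, $n=27$, $k=8$ and $R_1=\cdots=R_7=0$, and it gives $(M_1,A_1)=(5,297)$ and $(M_2,A_2)=(3,342)$. Table \ref{tab} shows the ranges \eqref{sand}, rounded outwards, for the end points of the exact 90\% intervals.

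\begin{table}[h]
\centering
\caption{Ranges for the exact 90\% confidence limits.}\label{tab}
\begin{tabular}{lrccc}
\toprule
Parameter & MLE & Lower limit lies in & Upper limit lies in & Interval in \cite{MK}\\
\midrule
$\theta_1$ & 59.4 & $[28.2,\,32.5]$ & $[113.6,\,150.8]$ & $(30.0,\,141.0)$\\
$\theta_2$ & 114.0 & $[44.1,\,54.4]$ & $[250.3,\,418.3]$ & $(49.2,\,422.5)$\\
\bottomrule
\end{tabular}
\end{table}

By Corollary 1, the intervals $[28.2,150.8]$ and $[44.1,418.3]$ each have confidence level at least 90\%, and together at least 81\%. Only a chi-square table is needed to obtain them. For $\theta_2$, even this conservative upper limit is smaller than the one obtained by substituting $\what\theta_1$.

\section{\sc Conclusion}

We have shown that under joint progressive censoring the MLEs of any number of exponential means can be transformed into independent uniform pivots, one for each mean. For the two sample NJPC scheme, the randomization can be removed from the marginal intervals, keeping exactness, sufficiency and scale equivariance, precisely when the sample sizes differ.

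Some questions remain open. We do not know when the randomization can be removed for three or more samples, or under JPC. The proof of Lemma 2 uses the structure of the two schemes, and it would be useful to know which adaptive or time truncated schemes satisfy it. Exact and efficient intervals for $\theta_1-\theta_2$ would also be of interest.

\section*{\sc Appendix}

\head{Proof of Lemma 1} Let $\mathbf B_S$ be the principal submatrix on $S$, with $\det\mathbf B_\emptyset=1$. Linearity of the determinant in each row gives
\begin{equation}\label{incl}
\sum_J\det\mathbf B^J=\det\mathbf I=1,\qquad \det\mathbf B^J=\sum_{S\supseteq J}(-1)^{|S|-|J|}\det\mathbf B_S .
\end{equation}
If $M_h=0$ and $h\in J$, the $h$-th column of $\mathbf B^J$ is zero. It remains to prove non-negativity.

Fix $\mathbf n$, $\mathbf T$ and the counts, and put $w_{hj}=n_{hj}T_j/A_h$. Then $\mathbf v_h=(\sqrt{w_{h1}},\ldots,\sqrt{w_{hk}})$ is a unit vector. For a label vector $\mathbf z$ with the given counts, put $I_h(\mathbf z)=\{j:z_j=h\}$ and $w(\mathbf z)=\prod_jw_{z_jj}$. Then $P(\mathbf Z=\mathbf z\mid\F)$ is proportional to $w(\mathbf z)$, and $B_{hl}=\sum_{j\in I_l(\mathbf Z)}w_{hj}$.

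We work in the Euclidean space $\bigotimes_h\bigwedge^{M_h}\mathbb R^k$. Let $\Pi_h$ act on the $h$-th factor by
$$
\mathbf x_1\wedge\cdots\wedge\mathbf x_{M_h}\ \mapsto\ \sum_i\mathbf x_1\wedge\cdots\wedge\langle\mathbf x_i,\mathbf v_h\rangle\mathbf v_h\wedge\cdots\wedge\mathbf x_{M_h},
$$
where the $i$-th vector is replaced in the $i$-th term. In the basis formed from an orthonormal basis of $\mathbb R^k$ containing $\mathbf v_h$, this operator is diagonal with entries 0 and 1. So the $\Pi_h$ are orthogonal projections, and they commute because they act on different factors.

Let $\mathbf e(\mathbf z)$ be the tensor whose $h$-th factor is the wedge product of the standard basis vectors $\mathbf e_j$, $j\in I_h(\mathbf z)$, in increasing order. Let $\sgn(\mathbf z)$ be the sign of the permutation obtained by listing $I_1(\mathbf z),\ldots,I_H(\mathbf z)$ in this way. Put
$$
\Psi=\sum_{\mathbf z}\sgn(\mathbf z)\sqrt{w(\mathbf z)}\ \mathbf e(\mathbf z),\qquad\text{so that}\qquad\|\Psi\|^2=\sum_{\mathbf z}w(\mathbf z)>0 .
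$$
We claim that
\begin{equation}\label{proj}
\Big\langle\Psi,\prod_{h\in S}\Pi_h\Psi\Big\rangle=\|\Psi\|^2\,E(\det\mathbf B_S\mid\F).
\end{equation}
The vector $\prod_{h\in S}\Pi_h\,\mathbf e(\mathbf z)$ is a sum over choices of $i_h\in I_h(\mathbf z)$ and $j_h\in\{1,\ldots,k\}$, $h\in S$. The corresponding term is $\prod_{h\in S}\sqrt{w_{hi_h}w_{hj_h}}$ times the tensor obtained by replacing $\mathbf e_{i_h}$ with $\mathbf e_{j_h}$ in the $h$-th factor, for each $h\in S$.

This tensor is orthogonal to $\Psi$ unless every index still occurs exactly once, that is, unless $j_h=i_{\sigma(h)}$ for a permutation $\sigma$ of $S$. In that case its inner product with $\Psi$ is $\sgn(\sigma)\sgn(\mathbf z)\sqrt{w(\mathbf z')}$, where $\mathbf z'$ is the new label vector. Since
$$
w(\mathbf z')\prod_{h\in S}w_{hi_h}=w(\mathbf z)\prod_{h\in S}w_{hj_h},
$$
the contribution to the left side of \eqref{proj} is $w(\mathbf z)\sgn(\sigma)\prod_{h\in S}w_{h,i_{\sigma(h)}}$. Summing over the $i_h$ and $\sigma$ gives $w(\mathbf z)\det\mathbf B_S$, with $\mathbf B$ evaluated at $\mathbf z$. This proves \eqref{proj}. Finally, \eqref{incl} and \eqref{proj} give
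$$
\rho(J)=\Big\|\prod_{h\in J}\Pi_h\prod_{h\notin J}(\mathbf I-\Pi_h)\Psi\Big\|^2\Big/\|\Psi\|^2\ge0 .
$$
\qed

\head{Proof of Lemma 2} \emph{Step 1: reduction to exponential functions.} The left side of \eqref{ident} is linear in each $g_h$. It is continuous under uniform convergence of $g_h$ and $g_h'$, because $0\le B_{hl}\le1$ and the $X_h$ have all moments.

By the Vandermonde determinant, the functions $y^re^{-(s-1)x}$, with $y>0$ and $s\ge1$, span all the functions $P_r(e^{-x})$, where $P_{-1},\ldots,P_k$ are arbitrary polynomials. The function $v\mapsto g_h(r,-\log v)$ is continuously differentiable on $[0,1]$, so polynomials approximate it uniformly together with its derivative. Hence it suffices to prove \eqref{ident} for $g_h(r,x)=y_h^re^{-(s_h-1)x}$.

For these functions, the $h$-th row of the matrix in \eqref{ident} is $y_h^{M_h-1}e^{-(s_h-1)X_h}$ times the $h$-th row of
$$
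Q_{hl}=(M_h-y_hX_h)\delta_{hl}+(y_h-s_h)X_hB_{hl},\qquad h,l\in S .
$$
Put $y_h=s_h=1$ for $h\notin S$, and define
$$
p_{hj}=y_h\lambda_hn_{hj},\qquad d_{hj}=s_h\lambda_hn_{hj},\qquad p_j=\sum_{h=1}^Hp_{hj},\qquad d_j=\sum_{h=1}^Hd_{hj}>0 .
$$
Absorbing the row factors into \eqref{dens}, we have to show that
\begin{equation}\label{goal}
\sum_{\mathbf n}\nu(\mathbf n)\int_{\mathcal T}\sum_{\mathbf z}\det\mathbf Q\ \prod_{j=1}^kp_{z_jj}\,e^{-d_jt_j}\,d\mathbf t=0 .
\end{equation}
Here $\mathbf z$ ranges over $\{1,\ldots,H\}^k$, and $\mathbf Q=\sum_j\mathbf Q_j$, where
$$
(\mathbf Q_j)_{hl}=\delta_{hl}\{\mathbf 1(z_j=h)-t_jp_{hj}\}+t_j(p_{hj}-d_{hj})\,\mathbf 1(z_j=l).
$$

\emph{Step 2: factorization over the stages.} Take anticommuting generators $\xi_h,\eta_h$, $h\in S$, of a real exterior algebra, and put $\xi_h=\eta_h=0$ for $h\notin S$. Even elements commute with all elements. For a matrix $\mathbf Q$ on $S$ put
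$$
\what Q=\sum_{h,l}Q_{hl}\xi_h\eta_l,\qquad\widetilde Q=\sum_{h,l}Q_{hl}\eta_l .
$$
The coefficient of $\prod_{h\in S}\xi_h\eta_h$ in $e^{\what Q}=\prod_h(1+\xi_h\sum_lQ_{hl}\eta_l)$ is $\det\mathbf Q$. Fix $h_0\in S$. The same coefficient in $\xi_{h_0}\widetilde Qe^{\what Q}$ is the determinant of $\mathbf Q$ with row $h_0$ replaced by the sum of all the rows. This is again $\det\mathbf Q$.

Define
$$
\omega_j=\sum_hp_{hj}\xi_h\eta_h,\qquad\gamma_j=\sum_hp_{hj}\eta_h,\qquad\beta_j=\sum_h(p_{hj}-d_{hj})\xi_h,\qquad\kappa_j=p_j+\omega_j .
$$
Write $z=z_j$ and $t=t_j$. Since $p_{hj}=d_{hj}$ for $h\notin S$, we have
$$
e^{\what Q_j}=e^{-t\omega_j}(1+\xi_z\eta_z+t\beta_j\eta_z),\qquad\widetilde Q_j=\{1+t(p_j-d_j)\}\eta_z-t\gamma_j .
$$
Using $\eta_z^2=\gamma_j^2=0$, we obtain
\begin{align*}
F_j(t)&:=\sum_{z=1}^Hp_{zj}e^{-d_jt}e^{\what Q_j}=e^{-t(d_j+\omega_j)}(\kappa_j+t\beta_j\gamma_j),\\
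\sum_{z=1}^Hp_{zj}e^{-d_jt}\widetilde Q_je^{\what Q_j}
&=e^{-t(d_j+\omega_j)}\big[\{1+t(p_j-d_j)\}\gamma_j-t\gamma_j(\kappa_j+t\beta_j\gamma_j)\big]\\
&=e^{-t(d_j+\omega_j)}\gamma_j\{1-t(d_j+\omega_j)\}=K_j'(t),
\end{align*}
where $K_j(t)=t\gamma_je^{-t(d_j+\omega_j)}$. Now $\widetilde Qe^{\what Q}=\sum_j\widetilde Q_j\prod_ie^{\what Q_i}$. Therefore \eqref{goal} follows if
\begin{equation}\label{goal2}
\sum_{\mathbf n}\nu(\mathbf n)\sum_{j=1}^k\int_{\mathcal T}K_j'(t_j)\prod_{i\ne j}F_i(t_i)\,d\mathbf t=0 .
\end{equation}
All the coefficients are polynomials times decaying exponentials, so the integrals converge absolutely.

\emph{Step 3: integration.} We have $K_j(0)=K_j(\infty)=0$. Under Scheme I, every term of \eqref{goal2} therefore vanishes on integrating over $t_j$.

Under Scheme II, integrate the $j$-th term over $t_{j-1}<t_j<t_{j+1}$, with $t_0=0$ and $t_{k+1}=\infty$. For each $j<k$ this leaves an integral over the face $t_j=t_{j+1}=t$, with integrand
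$$
\{K_j(t)F_{j+1}(t)-K_{j+1}(t)F_j(t)\}\prod_{i\ne j,j+1}F_i(t_i).
$$
Let $d,\omega,\gamma,\beta,\kappa$ denote the sums of the corresponding quantities with indices $j$ and $j+1$. The expression in braces equals
$$
te^{-t(d+\omega)}\big[\gamma_j(\kappa_{j+1}+t\beta_{j+1}\gamma_{j+1})-\gamma_{j+1}(\kappa_j+t\beta_j\gamma_j)\big]
=te^{-t(d+\omega)}\big[\gamma_j\kappa-\gamma\kappa_j-t\beta\gamma_j\gamma\big].
$$
Fix $\mathbf n_j+\mathbf n_{j+1}$ and all the other columns. The last bracket is then linear in $\mathbf n_j$, and the other factors are constant. By \eqref{split}, averaging over $\mathbf n_j$ replaces $\gamma_j$ and $\kappa_j$ by the same multiple of $\gamma$ and $\kappa$. The bracket becomes a multiple of $\gamma\kappa-\gamma\kappa-t\beta\gamma^2=0$. This proves \eqref{goal2}.\qed

\head{Proof of Theorem 1} Write $U_h=U_h(\theta_h)$, and let $S$ be non-empty. For $h\in S$ take a smooth function $\psi_h$ with compact support in $(0,1)$. Apply Lemma 2 with
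$$
g_h(-1,x)=0,\qquad g_h(r,x)=\frac{\psi_h(G_{r+1}(x))}{x\,\pi_r(x)}\quad(r\ge0).
$$
For $r\ge1$ we have $x\pi_{r-1}=r\pi_r$, $G_r'=\pi_{r-1}$ and $\pi_r'=(r/x-1)\pi_r$. With all the functions evaluated at $X_h$, these relations give
$$
a_h=\psi_h'(G_{M_h}),\qquad
b_h=\frac{\psi_h(G_{M_h})-\psi_h(G_{M_h+1})}{\pi_{M_h}}=\int_0^1\psi_h'\big((1-v)G_{M_h}+vG_{M_h+1}\big)\,dv .
$$
Both formulas also hold when $M_h=0$, since $\psi_h(1)=\psi_h'(1)=0$. By the definition of the randomization,
$$
E\Big(\prod_{h\in S}\psi_h'(U_h)\ \Big|\ \F\Big)=\sum_J\rho(J)\prod_{h\in S\cap J}a_h\prod_{h\in S\setminus J}b_h .
$$
The $a_h$ and $b_h$ are $\F$-measurable. By linearity in the rows, the right side is the conditional mean of the determinant in \eqref{ident}; the rows outside $S$ add up to rows of $\mathbf I$. Hence $E\prod_{h\in S}\psi_h'(U_h)=0$.

Every smooth function with compact support in $(0,1)$ and integral zero is of the form $\psi'$. For $0<u<1$, the function $\mathbf 1(\,\cdot\le u)-u$ is a bounded pointwise limit of such functions on $(0,1)$. Since $U_h\in(0,1)$ almost surely, dominated convergence gives
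$$
E\prod_{h\in S}\{\mathbf 1(U_h\le u_h)-u_h\}=0
$$
for every non-empty $S$. Expanding $\prod_{h=1}^H[u_h+\{\mathbf 1(U_h\le u_h)-u_h\}]$ now shows that
$$
P(U_1\le u_1,\ldots,U_H\le u_H)=u_1\cdots u_H .
$$
\qed

\head{Proof of Theorem 3} (i) We first identify $\phi$. By linearity in the rows, $P(1\in\mathcal J\mid\F)=E(B_{11}\mid\F)$. Also $P(Z_j=2\mid\F)=\mathcal E_M(\mu^{(j)})/\mathcal E_M(\mu)$. Therefore, with $\Delta_j=n_{2j}T_j/A_2$,
$$
P(1\notin\mathcal J\mid\F)=\sum_j\frac{\mathcal E_M(\mu^{(j)})}{\mathcal E_M(\mu)}\,\frac{\mu_j\Delta_j}{Y}.
$$
By \eqref{polar}, $E(\Delta_j\mid M,A_2,Y)=f_j(Y)/\{kf(Y)\}$. So, given $(M,A_2,Y)$, the variable $\varepsilon_1$ is uniform with probability $c_M(Y)$ and is zero otherwise. It follows from \eqref{pivot} that
\begin{equation}\label{crit}
P\big(U_1(1/\lambda)\le u\mid M,A_2,Y\big)=\phi_{M,u}(\lambda A_2Y,\,Y).
\end{equation}
More generally, $\phi_{r,u}(x,y)$ is the probability that $(1-\varepsilon)G_r(x)+\varepsilon G_{r+1}(x)\le u$, where $\varepsilon$ is uniform with probability $c_r(y)$ and zero otherwise. Hence it lies in $[0,1]$, it is non-increasing in $x$ and non-decreasing in $u$, and it is less than one for $x>q_r(u)$.

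Next we locate the zero of $D_u$. Almost surely $Y$ lies in the open interval on which $f>0$. Write $D_u=D^+-D^-$, where, with $\phi=\phi_{M,u}(\lambda A_2y,y)$,
$$
D^+(\lambda)=\int_{y\le Y}f(y)e^{\lambda A_2(Y-y)}(1-\phi)\,dy,\qquad
D^-(\lambda)=\int_{y>Y}f(y)e^{-\lambda A_2(y-Y)}\phi\,dy .
$$
Both are continuous by dominated convergence. The function $D^+$ is zero for $\lambda A_1\le q_M(u)$, and is positive and strictly increasing for larger $\lambda$. The function $D^-$ is non-increasing, is positive for $\lambda A_1<q_M(u)$, and is zero for $\lambda A_1\ge q_{M+1}(u)$.

Thus $D_u$ is negative for $\lambda A_1<q_M(u)$, is strictly increasing from there on, and is positive at $\lambda A_1=q_{M+1}(u)$. It has at most one zero, and it has none only if $M=0$ and $D_u>0$ throughout. This proves \eqref{sand}. It also shows that, for every $\theta>0$,
\begin{equation}\label{equiv}
L(u)\le\theta\iff D_u(1/\theta)\le0,\qquad L(u)<\theta\iff D_u(1/\theta)<0 .
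\end{equation}
Since $D_u$ is non-increasing in $u$, so is $L(u)$. Since \eqref{D} depends on $\lambda$ and $A_2$ only through their product, $L(u)$ is scale equivariant.

Finally we compute the coverage. By \eqref{polar}, given $(M,A_2)$ the variable $Y$ has a density proportional to $f(y)e^{-\lambda_1A_2y}$. Let $\Phi$ be the corresponding distribution function. It is continuous, so $\Phi(Y)$ is conditionally uniform. By \eqref{D} and \eqref{crit}, $D_u(\lambda_1)$ is a positive multiple of
$$
\Phi(Y)-P\big(U_1(\theta_1)\le u\mid M,A_2\big).
$$
Hence, at $\theta=\theta_1$, both events in \eqref{equiv} have conditional probability $P(U_1(\theta_1)\le u\mid M,A_2)$. By Theorem 1, the expectation of this quantity is $u$.

(ii) Let $p=\lambda_1/(\lambda_1+\lambda_2)$. When $m=n$, \eqref{dens} shows that $M$ is binomial with probabilities $\tau_r(p)=\binom krp^r(1-p)^{k-r}$, and that $(\lambda_1+\lambda_2)A$ is independent of $M$ with distribution function $G_k$.

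Fix $\theta_1$, so that $p$ runs through $(0,1)$ as $\theta_2$ varies. Given $M=r$, the interval covers $\theta_1$ exactly when $\lambda_1A$ lies in an interval with end points $0\le x_r\le x_r'\le\infty$, which do not depend on $\theta_2$. If that interval is empty, take $x_r=x_r'$. Exact coverage means that
\begin{equation}\label{imp}
\sum_{r\in\mathcal R}\tau_r(p)\big\{G_k(x_r'/p)-G_k(x_r/p)-(1-\alpha)\big\}=0,\qquad0<p<1 .
\end{equation}
Here $\mathcal R=\{0,\ldots,k\}$ in the unconditional case, and $\mathcal R=\{1,\ldots,k-1\}$ in the conditional case.

Now $G_k(x)=1-e^{-x}\sum_{i<k}x^i/i!$, and the functions $e^{-c/p}$ with distinct $c\ge0$ are linearly independent over the rational functions of $p$. For $0<c<\infty$, the coefficient of $e^{-c/p}$ in \eqref{imp} is
$$
\Big(\sum_{i<k}\frac{(c/p)^i}{i!}\Big)\sum_{r\in\mathcal R}\tau_r(p)\{\mathbf 1(x_r=c)-\mathbf 1(x_r'=c)\},
$$
and it must vanish. The polynomials $\tau_r$ are linearly independent, so $x_r=c$ if and only if $x_r'=c$. Therefore, for each $r\in\mathcal R$, either $x_r=x_r'$ or $(x_r,x_r')=(0,\infty)$. Each expression in braces in \eqref{imp} is then the non-zero constant $\alpha-1$ or $\alpha$. This contradicts the linear independence of the $\tau_r$.\qed

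\end{document}
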